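# Relieving Ribosomal Competition by Pulsing Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal ribosomes divide the ribosomes of a cell into pools that translate different genes. In the Orthogonal Ribosomal Flow Model (ORFM), protein throughput has been maximized over constant allocations to the pools. This work asks whether a time-varying allocation can do better. We assume no cross-talk, a common saturation function, nonnegative protein weights, and no prescribed bounds on the binding rates.

For a fixed assignment of genes to pools, we identify the networks in which constant allocation is optimal for all parameters. We also determine, within a factor of two, how many ribosomes a constant allocation needs in the worst case to match a time-varying one. If genes of length at most $n\ge2$ may be assigned freely to three or more pools, time variation raises throughput by a factor of at most $n$, and this bound is approached as the number of pools grows. Finally, for linear saturation, unlimited ribosomes and widely separated gene speeds, the number of pools needed to hold all genes at set points, with vanishing mean error, is the length of a longest increasing subsequence.

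## I. Introduction

The mRNAs in a cell draw on a finite stock of ribosomes. A strand that attracts ribosomes quickly and releases them slowly builds up a queue, and the queued ribosomes are lost to every other gene. Orthogonal ribosomes translate only specially marked mRNAs, so they allow separate groups of genes to be supplied at separate levels [2], [3]. Miller, Al-Radhawi and Sontag modeled this mechanism by the ORFM, proved its global stability, and posed the problem of choosing the constant allocation that maximizes weighted protein output [1].

A resource can also be divided in time. Bacterial sigma factors, for example, take turns using RNA polymerase [4]. This raises the question of whether the best allocation in the ORFM is constant at all. The theory of a single strand suggests that it should be, since periodic rates never produce more protein than their averages do [5].

We show that competition reverses this conclusion. A short pulse of free ribosomes fills the entry site of a greedy strand and then ends, so the strand takes about one ribosome however strong its binding site is. No queue forms, and the remaining ribosomes serve other genes. We measure the advantage in ribosomes saved, in protein gained, and in ribosomal species avoided. In each case the limit on the advantage holds for arbitrary time dependence, and periodic pulsing attains it up to a constant factor.

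Section II reviews flow models and earlier work on periodic forcing. Section III introduces time-varying allocation and bounds its value in ribosomes. Section IV finds the largest gain in throughput when genes can be reassigned. Section V counts the pools needed for regulation. Section VI concludes, and the proofs are collected in the Appendices.

## II. Ribosomal Flow Models

### A. A Single Strand

The Ribosomal Flow Model (RFM) describes an mRNA with $n$ sites by occupancies $x_j\in[0,1]$ and rates $\lambda_0,\dots,\lambda_n>0$ [6]. For a bounded measurable input $u\ge0$, set $x_0=u$ and $x_{n+1}=0$. The dynamics are
$$
f_j=\lambda_jx_j(1-x_{j+1})\quad(0\le j\le n),\qquad \dot x_j=f_{j-1}-f_j\quad(1\le j\le n).\tag{1}
$$
The protein output is $y=f_n$, and the *load* $b=\sum_{j=1}^nx_j$ counts the bound ribosomes.

A constant input $v$ has a unique steady state $e(v)$, with output $Y(v)$ and load $B(v)$. It satisfies
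$$
e_j=\frac{Y}{\lambda_j(1-e_{j+1})}\quad(j=n,\dots,0),\qquad e_{n+1}=0,\quad e_0=v.\tag{2}
$$
This recursion gives each $e_j$ as an increasing convex function of $Y$ on an interval $[0,Y(\infty))$, at whose end $e_1\to1$ and $v\to\infty$. Hence $e$, $B$ and $Y$ are continuous and strictly increasing in $v$, with $e_j<1$ for $j\ge1$. The function $Y$ is concave, as shown more generally by Poker *et al.* [7]. We call $Y(\infty)$ the *capacity*.

### B. Orthogonal Pools

Raveh *et al.* connected several strands to one pool of free ribosomes [8]. The ORFM has $M$ pools $z_p$, which exchange material with a stock $z_E$ of empty ribosomes that cannot translate [1].

There are $s$ genes. Gene $i$ has length $n_i$, integer multiplicity $m_i\ge1$, weight $w_i\ge0$ and pool $p(i)$. It obeys (1) with input $G(z_{p(i)})$. Throughout, all genes share one concave $C^1$ saturation function $G$ with $G(0)=0$ and $G'>0$, such as $z$ or $\tanh z$. The pools obey
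$$
\dot z_p=k_p^+z_E-k_p^-z_p+\sum_{i:\,p(i)=p}m_i(f^i_{n_i}-f^i_0),\qquad
\dot z_E=\sum_p(k_p^-z_p-k_p^+z_E).\tag{3}
$$
The total $N=z_E+\sum_pz_p+\sum_im_ib_i$ is conserved.

For constant positive binding rates $k_p^\pm$, there is a globally stable steady state for each $N>0$. It has $z_p=K_pz_E$, where $K_p=k_p^+/k_p^-$ [1]. Call a vector $z\in[0,\infty)^M$ a *constant allocation*, and define
$$
\operatorname{cost}(z)=\sum_pz_p+\sum_im_iB_i(G(z_{p(i)})).
$$
As $K$ ranges over $(0,\infty)^M$, the steady states range over all positive $z$ of cost less than $N$. The supremum of the weighted output over $K$ is therefore
$$
S(N)=\max\Big\{\sum_iw_im_iY_i(G(z_{p(i)})):\ z\ge0,\ \operatorname{cost}(z)\le N\Big\}.\tag{4}
$$
This is the optimization problem of [1] with the bounds on $K$ removed.

### C. Periodic Forcing

Single strands and one-pool networks entrain to periodic transition rates [9], [8]. Whether entrainment can raise the mean output was studied in [10]–[12]. Massas and Margaliot settled the question for a single RFM: positive continuous periodic rates never outperform their averages [5]. Zhou showed that a gain can appear if the factor $1-x_{j+1}$ is replaced by a suitable nonlinear function [13]. Those works fix the mean rates. We keep the classical strand (1) and fix the number of ribosomes.

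Two mechanisms used below have experimental precedents in transcription. Bursts of a regulator can coordinate promoters of different affinities [14], and fast and slow promoters can read different messages from one signal [15].

## III. Time-Varying Allocation

### A. Formulation

A *schedule* is a choice of bounded measurable functions $k_p^\pm(t)\ge0$. The transition rates $\lambda_j^i$ remain constant. Define
$$
D(N)=\sup\ \limsup_{T\to\infty}\frac1T\int_0^T\sum_iw_im_iy_i(t)\,dt,\tag{5}
$$
where the supremum is over schedules and initial states with $N$ ribosomes. Clearly $D(N)\ge S(N)$.

A bounded feedback law generates a schedule along each trajectory. Upper bounds on $D$ therefore also apply to the self-inhibiting controller of [1], with the inhibitor's mRNA counted as a gene.

We write $\langle\cdot\rangle$ for the limit of time averages along a sequence $T_k\to\infty$. The sequence may be chosen to realize the upper limit in (5), and it is thinned so that all averages in an argument exist.

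To construct schedules, it suffices to prescribe periodic pool levels that, together with the loads they induce, fit strictly within $N$. Lemma 4 in Appendix B then supplies positive periodic binding rates that reproduce the strand trajectories to any accuracy, as a globally attracting periodic solution.

### B. A Greedy Strand

Call a strand *greedy* if $\lambda_1=\dots=\lambda_{n-1}=\Lambda\ge4$ and $\lambda_n=1$. Its output is at most $1$. If $\lambda_0v\ge\Lambda$, then (2) gives $1-e_1\le1/\Lambda$, and inductively $1-e_{j+1}\le1/(\Lambda e_j)\le2/\Lambda$. Thus
$$
\lambda_0v\ge\Lambda\quad\Longrightarrow\quad B(v)\ge n(1-2/\Lambda).\tag{6}
$$
A greedy strand with $\lambda_0v\ge\Lambda$ is called *jammed*.

As an example, take one pool, $G(z)=z$, $N=1.5$, and two genes with unit weights and multiplicities. Gene 1 is greedy, with two sites and rates $(100A,100,1)$. Gene 2 has one site and rates $(A,A)$. A constant level with $Az\ge1$ would bind at least $1.96$ ribosomes to gene 1. So $Az<1$, each gene has output at most $1$, and $S(N)\le2$.

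Now set $z=0.1$ for $10^{-3}$ time units out of every $9$, and $z=0$ otherwise. Between pulses, the function $W=1.01x_1+x_2$ on gene 1 satisfies
$$
\dot W=-x_1(1-x_2)-x_2\le-\max(x_1,x_2)\le-W/2.01.
$$
Gene 1 therefore starts each pulse with load below $0.1$. During the pulse $x_2$ gains at most $0.1$, so the load never exceeds $1.2$. On the periodic solution, gene 2 has load at most $1/11$. Both genes and the pool fit within $N=1.5$.

Gene 2 initiates at least $(10/11)10^{-4}A$ ribosomes per period, so $D(N)\ge10^{-5}A$. The ratio $D/S$ is unbounded as $A\to\infty$.

### C. Value in Ribosomes

Although $D/S$ is unbounded, a constant allocation can always catch up when given a bounded multiple of the ribosomes.

Fix the gene lengths and the assignment, with every pool serving some gene. A pool is *private* if it serves one gene, of any multiplicity, and *shared* otherwise. Let $\bar n_p$ be the greatest length in pool $p$. Let $\chi=1$ if there is a private pool and $\chi=0$ otherwise. Put
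$$
L=\chi+\sum_{p\text{ shared}}\bar n_p,\qquad L^+=\chi+\sum_{p\text{ shared}}(2\bar n_p-1)<2L.
$$

**Theorem 1.** *Consider the ORFM (1), (3) with fixed lengths and a fixed assignment.*

*(1) For all rates and multiplicities, and every solution with $N$ ribosomes under any schedule, some constant allocation of cost at most $L^+N$ gives every gene at least its mean output $\langle y_i\rangle$. In particular, $D(N)\le S(L^+N)$.*

*(2) For every $0<\gamma<L$ there are rates, multiplicities, nonnegative weights and a total $N$ for which $D(N)>S(\gamma N)$.*

It follows that constant allocation is optimal for all parameters exactly when $L=1$. This happens in two cases: every pool is private, or there is just one pool and every strand has one site. The bounds $L$ and $L^+$ coincide whenever the shared pools contain only one-site strands.

The formula for $L$ combines two savings. Pulsing lowers the peak load of a greedy strand from about $\bar n_p$ to about $1$, and different pools can use the same ribosomes in turn. The upper bound comes from finding moments at which all strands of a pool are heavily loaded at once, whatever their rates.

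## IV. Throughput under Free Assignment

In Section III-B, the greedy gene could have been moved to a pool of its own. The choice of assignment is also raised in [1]. For a given set of genes, let $S_M(N)$ and $D_M(N)$ be the largest values of (4) and (5) over assignments to at most $M$ pools.

**Theorem 2.** *Let $n\ge2$.*

*(1) If all genes have length at most $n$, then $D_M(N)\le n\,S_3(N)$ for all $M$ and $N$.*

*(2) For each $\varepsilon>0$ there is a number $J$, depending only on $\varepsilon$, with the following property. For every $M$ there are genes of length $n$ and a total $N$ such that*
$$
D_J(N)\ge(1-\varepsilon)\,n\,S_M(N).
$$

*(3) For every $M$ there are genes of length $n$ and a total $N$ such that $D_1(N)\ge0.55\,n\,S_M(N)$.*

*The genes in (2) and (3) have unit weights and multiplicities, and differ only in their initiation rates.*

Thus the supremum of $D_M/S_M$, over all $M\ge3$ and all networks with lengths at most $n$, is exactly $n$. Three constant pools always recover a fraction $1/n$ of what any number of time-varying pools can produce. No larger fixed number of constant pools improves this guarantee.

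The three pools in part (1) have simple roles. One supplies the most profitable genes, one supplies a single marginal gene, and one is switched off. In parts (2) and (3) the initiation rates span many scales, so a constant level starves or jams all but a few genes in its pool. A pulse delivers one ribosome to each of them.

## V. Regulation with Few Pools

Orthogonal ribosomes are also used to set the expression of genes independently. Suppose gene $i$ is to be held at the profile $e^i(v_i)$, for a *set point* $v_i>0$. A constant allocation needs a separate pool for each distinct set point.

In this section $G(z)=z$ and the number of ribosomes is unrestricted. Write the rate vector of gene $i$ as $c_i\lambda^i$, with fixed base rates $\lambda^i$ and a *speed* $c_i>0$. The target profile does not depend on the speed. For a given assignment, define
$$
E=\inf\ \limsup_{T\to\infty}\frac1T\int_0^T\sum_i\|x^i(t)-e^i(v_i)\|_1\,dt,
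$$
with the infimum over $N$, schedules and initial states. Also define
$$
R=\max\{c_j/c_i:\ p(i)=p(j),\ v_j>v_i\},
$$
with $R=0$ if there is no such pair.

**Theorem 3.** *Let $G(z)=z$, and fix the base rates and set points.*

*(1) There is a constant $C$, independent of the speeds and the assignment, such that*
$$
C^{-1}\min(1,\sqrt R)\le E\le C\min(1,\sqrt R).
$$

*(2) Let $c_i=\rho^{\,i}$. The least number of pools in an assignment for which $E\to0$ as $\rho\to\infty$ is the length $\ell$ of a longest strictly increasing subsequence of $v_1,\dots,v_s$.*

A slow gene responds to the mean of a pulse train, while a fast gene recovers between pulses and mostly sees the baseline. One pool can therefore present a higher level to a slower gene. The lower bound shows that no schedule reverses this order. Algorithm 1 gives an optimal assignment and pool levels with error $O(\rho^{-1/2})$.

> **Algorithm 1: Pool Assignment and Pulse Design**
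>
> **input:** set points $v_i$, speeds $c_i=\rho^{\,i}$ with $\rho>1$
>
> **output:** assignment $p(i)$, pool levels $\zeta_p(t)$
>
> 1. Let $p(i)$ be the length of a longest strictly increasing subsequence ending at $v_i$. Compute $R$.
> 2. In each pool, list the distinct set points as $a_1>\dots>a_r$.
> 3. For $k<r$, let $\hat c_k$ be the greatest speed in the pool among genes with set point at least $a_k$. Choose $P_k\in2^{\mathbb Z}$ with $\sqrt R\le\hat c_kP_k<2\sqrt R$.
> 4. Let $\pi_k$ have period $P_k$, equal $1/\sqrt R$ on the first fraction $\sqrt R$ of each period, and vanish otherwise.
> 5. Set $\zeta_p=a_r+\sum_{k<r}(a_k-a_{k+1})\pi_k$.

If the set points are distinct and in uniformly random order, the expected value of $\ell$ is $(2+o(1))\sqrt s$ [16], [17]. In the limit of separated speeds, about $2\sqrt s$ pulsed pools then replace $s$ constant ones.

## VI. Conclusion

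Constant allocation need not be optimal once genes share a pool. For a fixed assignment, the worst-case value of time variation is a factor between $L$ and $L^+<2L$ in ribosomes. With free assignment to three or more pools, its supremal value is a factor $n$ in throughput. Pulsing also lets one ribosomal species regulate several genes, provided that the higher set points belong to much slower genes.

The extremal constructions use widely separated rates and large swings in $k_p^\pm$, so they describe limits of the model and do not estimate the gain in a particular cell. The exact constant in Theorem 1 remains open when a shared pool has $\bar n_p\ge2$. Further questions are the gain under prescribed bounds on the binding rates, and whether the controller of [1] can generate beneficial pulses autonomously.

## Appendix A: Single-Strand Estimates

The derivative of a bounded absolutely continuous function has average zero. Hence all $f_j$ have the same average $\bar y$. Put $\tau=\sum_{j=1}^n1/\lambda_j$. We will use
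$$
\tau\bar y\le\langle b\rangle,\qquad \max_{1\le j\le n}e_j(v)\le\tau Y(v),\qquad B(v)\le n\tau Y(v).\tag{7}
$$
The first inequality follows from $f_j\le\lambda_jx_j$. The second is trivial if $\tau Y\ge1$. Otherwise, set $\sigma_j=Y\sum_{k\ge j}1/\lambda_k<1$ for $j\ge1$. Backward induction in (2) gives
$$
e_j\le\frac{\sigma_j-\sigma_{j+1}}{1-\sigma_{j+1}}\le\sigma_j\le\tau Y.
$$
The third inequality follows by summation.

**Lemma 1.** *For any solution of (1), there is $v\le\langle u\rangle$ with $Y(v)=\bar y$ and $B(v)\le\langle b\rangle$.*

For positive continuous periodic inputs, the inequality $v\le\langle u\rangle$ is a case of the theorem in [5]. The proof below rearranges ingredients of that paper, namely quadratic functions of the state and a three-term mean inequality.

*Proof.* If $\bar y=0$, take $v=0$. Otherwise define $\mu_j=\langle f_jx_j\rangle/\bar y$ for $1\le j\le n$, and $\mu_{n+1}=0$. Averaging the derivative of $x_j^2/2$ gives $\langle f_{j-1}x_j\rangle=\bar y\mu_j$. Therefore $\langle f_j(1-x_{j+1})\rangle=\bar y(1-\mu_{j+1})$ for $0\le j\le n$.

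Apply Hölder's inequality to the factorizations
$$
f_j=\big[\lambda_j\cdot f_jx_j\cdot f_j(1-x_{j+1})\big]^{1/3}
=\big[\lambda_jx_j\cdot f_j(1-x_{j+1})\big]^{1/2}.
$$
This yields
$$
\bar y\le\lambda_j\mu_j(1-\mu_{j+1})\quad(1\le j\le n),\qquad
\bar y\le\lambda_j\langle x_j\rangle(1-\mu_{j+1})\quad(0\le j\le n).
$$
In particular, every $\mu_j<1$. Run (2) with $Y=\bar y$. The first family gives $e_j\le\mu_j<1$ for $j=n,\dots,1$. The second then gives $e_j\le\langle x_j\rangle$ for $j=n,\dots,0$. Take $v=e_0$. ∎

The next lemma bounds the load at a record time of the cumulative input. Selecting such times is the device of F. Riesz's rising sun lemma. Its use here is that the selected time does not depend on the strand.

**Lemma 2.** *Suppose $v>0$ and $\int_t^{t_*}u\ge v(t_*-t)$ for all $t\in[0,t_*]$. Then*
$$
b(t_*)\ge\frac{B(v)}{2n-1}-\exp(-\lambda_0vt_*).
$$

*Proof.* Let $\alpha=\lambda_0v$ and $d_k=1-\sum_{j=1}^kx_j$, with $d_0=1$. For $k\ge1$ we have $1-x_1\ge d_k$ and $f_k\le\lambda_kx_k$, so
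$$
\dot d_k=-f_0+f_k\le-\lambda_0u\,d_k+\lambda_k(d_{k-1}-d_k).
$$
On $[0,t_*]$, the functions $F_k(t)=d_k(t)\exp(-\lambda_0\int_t^{t_*}u)$ therefore satisfy
$$
\dot F_k\le\lambda_k(F_{k-1}-F_k),\qquad F_0(t)\le\exp(-\alpha(t_*-t)),\qquad F_k(0)\le\exp(-\alpha t_*).
$$
Let $\Pi_k=\prod_{j=1}^k\lambda_j/(\lambda_j+\alpha)$. The functions $\Pi_k\exp(-\alpha(t_*-t))+\exp(-\alpha t_*)$ satisfy these differential inequalities with equality. By induction on $k$ they dominate $F_k$. Hence
$$
b(t_*)\ge1-\Pi_n-\exp(-\alpha t_*).
$$

It remains to compare $1-\Pi_n$ with $B(v)$. Put $\bar e=\max_{j\ge1}e_j(v)$. Using $1/\Pi_n\ge1+\alpha\tau$, the identity $Y=\alpha(1-e_1)$, and (7), we get
$$
1-\Pi_n\ge\frac{\tau Y}{\tau Y+1-e_1}\ge\frac{\bar e}{1+\bar e-e_1}.
$$
Since $B\le e_1+(n-1)\bar e$,
$$
\frac{B}{1-\Pi_n}\le\frac{e_1(1+\bar e-e_1)}{\bar e}+(n-1)(1+\bar e-e_1).
$$
The first term is at most $1$, because $(\bar e-e_1)(1-e_1)\ge0$. The second is at most $2(n-1)$. ∎

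Parts (a) and (b) of the following lemma are versions of standard stability and entrainment properties [9]. We include a proof because our inputs jump and vanish.

**Lemma 3.**

*(a) With zero input, the load decreases to zero, uniformly in the initial state.*

*(b) A bounded $P$-periodic input has a unique $P$-periodic solution. This solution has $x_j<1$ for $j\ge1$, and it is positive if the input is positive. It depends continuously, in the uniform norm, on the input in $L^1(0,P)$.*

*(c) Let the rates be $c\lambda$. Suppose $\tilde u\ge0$ and $|\int_0^t(\tilde u-v)|\le h$ for all $t$. Suppose $u=\tilde u$ outside a periodic union of intervals that covers at most a fraction $\theta$ of the time and has at most $\nu$ intervals per unit time. Then*
$$
\langle\|x-e(v)\|_1\rangle\le C(ch+\theta+\nu/c),
$$
*where $C$ depends only on $\lambda$ and $v$.*

*Proof.* Let $\hat x$ be a reference solution with input $\hat u$ and $\hat x_j\le1-\eta$ for $j\ge1$, where $\eta>0$. For another solution $x$, put $d_j=x_j-\hat x_j$. Then
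$$
f_j-\hat f_j=\lambda_j(1-\hat x_{j+1})d_j-\lambda_jx_jd_{j+1}.\tag{8}
$$
Thus $\dot d=A(t)d+\lambda_0(1-\hat x_1)(u-\hat u)\mathbf i$, where $\mathbf i$ is the first unit vector and $A$ has nonnegative off-diagonal entries.

Define $g_0=0$ and $\lambda_j\eta g_j=1+\lambda_{j-1}g_{j-1}$, and set $\kappa_j=\sum_{k=j}^ng_k$. By (8),
$$
\sum_k\kappa_kA_{kj}\le-\lambda_j\eta g_j+\lambda_{j-1}g_{j-1}=-1.
$$
With $V(\xi)=\sum_j\kappa_j|\xi_j|$, every solution of $\dot\xi=A\xi+q$ therefore satisfies, almost everywhere,
$$
\tfrac{d}{dt}V(\xi)\le-\|\xi\|_1+V(q).\tag{9}
$$
Part (a) follows by taking $\hat x=0$ and noting that $\dot b=-f_n$.

For (b), Brouwer's theorem gives a periodic solution. For some constant $C$,
$$
\tfrac{d}{dt}(1-x_j)\ge\lambda_j(1-x_{j+1})-C(1-x_j),\qquad \dot x_j\ge\lambda_{j-1}x_{j-1}-Cx_j.
$$
Backward and forward induction give the strict inequalities. This solution can thus serve as $\hat x$, and (9) gives uniqueness and continuous dependence.

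For (c), rescale time so that $c=1$. We may assume $h\le1$. Take $\hat x=e(v)$, and put
$$
\Delta(t)=\lambda_0(1-e_1)\int_0^t(\tilde u-v),\qquad \xi=x-e(v)-\Delta\mathbf i.
$$
Outside the exceptional intervals, $\dot\xi=A\xi+\Delta A\mathbf i$. There (9) gives $\|\xi\|_1\le-\dot V+Ch(1+\tilde u)$. Since $\xi$ is bounded by a constant, integration produces a bounded boundary term for each exceptional interval. The exceptional intervals themselves contribute at most $C\theta$ to $\langle\|\xi\|_1\rangle$. The claim follows from $\langle\tilde u\rangle=v$ and $|\Delta|\le\lambda_0h$. ∎

## Appendix B: Realization of Pool Levels

**Lemma 4.** *Let $\zeta_p\ge0$ be piecewise constant with a common period, and let $x^i$ be the periodic solution for the input $G(\zeta_{p(i)})$. Suppose*
$$
\sum_p\max_t\zeta_p(t)+\max_t\sum_im_ib_i(t)<N.
$$
*For every $\varepsilon>0$ there is a positive continuous periodic schedule under which all solutions with total $N$ converge to one periodic solution, whose strand components are uniformly within $\varepsilon$ of the $x^i$.*

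*Proof.* Mollify $\zeta_p$ and add a small constant to obtain a smooth positive $\hat z_p$. By Lemma 3(b), the corresponding periodic solutions $\hat x^i$ can be made uniformly close to $x^i$, with
$$
\hat z_E:=N-\sum_p\hat z_p-\sum_im_i\hat b_i>0.
$$
Let $r_p$ be the derivative of $\hat z_p+\sum_{p(i)=p}m_i\hat b_i$, and set
$$
k_p^+=\frac{1+\max(r_p,0)}{\hat z_E},\qquad k_p^-=\frac{1+\max(-r_p,0)}{\hat z_p}.
$$
Then $k_p^+\hat z_E-k_p^-\hat z_p=r_p$, so (3) holds.

Take any other solution with total $N$, and use the coordinates $z_E,z_p,m_ix_j^i$. By (8) and the mean value theorem for $G$, the difference of the two solutions solves a linear system. Its matrix is bounded, has nonnegative off-diagonal entries, and has zero column sums.

The entries are bounded away from zero along the edges $z_E\leftrightarrow z_p$ and along each cycle $z_{p(i)}\to x_1^i\to\dots\to x_{n_i}^i\to z_{p(i)}$. These edges form a strongly connected graph. The transition matrices over unit time are therefore column-stochastic, with all entries above a fixed positive number. They contract vectors of sum zero in the $\ell^1$ norm by a fixed factor, so the difference tends to zero. ∎

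## Appendix C: Proof of Theorem 1

**Part (1).** For a private pool, choose the input $v$ supplied by Lemma 1. Concavity gives $v\le\langle G(z_p)\rangle\le G(\langle z_p\rangle)$. This pool and its gene therefore cost at most $\langle z_p+m_ib_i\rangle$. All private pools together cost at most $\chi N$.

For a shared pool, choose the input $v_p=\langle G(z_p)\rangle$. By Lemma 1, each of its genes attains at least its mean output. If $v_p=0$, the cost is zero. Otherwise fix $0<v<v_p$.

The $C^1$ function $I(t)=\int_0^t(G(z_p)-v)$ is unbounded above. Hence there are arbitrarily large times $t_*$ with $I(t_*)\ge I(t)$ for all $t\le t_*$. At such a time $G(z_p(t_*))\ge v$, and Lemma 2 applies to every gene of the pool at once. Conservation gives
$$
N\ge G^{-1}(v)+\frac1{2\bar n_p-1}\sum_{p(i)=p}m_iB_i(v)-o(1).
$$
Let $t_*\to\infty$ and then $v\uparrow v_p$. The pool and its genes cost at most $(2\bar n_p-1)N$. Summing over the pools proves the claim.

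**Part (2).** Choose $\Lambda\ge4$ and $\eta>0$ with $(1-2/\Lambda)L>\gamma(1+3\eta)$. Let $m$ be a large integer, to be fixed last. Assign the following roles.

- In each shared pool, a longest gene is greedy, with multiplicity $m$ and weight zero. One other gene is a *product*, with multiplicity one.
- If $\chi=1$, select one private pool $q$. Its gene is greedy, has multiplicity $\lfloor m/\bar n_q\rfloor$, and is also a product.
- All remaining genes have unit rates, unit multiplicity and weight zero.

Each product has weight $w_i=1/(m_iY_i(\infty))$, so it contributes at most $1$ to a constant allocation's objective. Let $k$ be the number of products.

*Pool levels.* By Lemma 3(a), there is a time $T_0$ after which any of these greedy strands, given zero input, has load below $\eta/M$. This time does not depend on the initiation rates.

Use pool levels $0$ and $1$, with at most one pool on at a time. If $\chi=1$, a period begins with pool $q$ on for a time $H$, followed by a pause $T_0$. Each shared pool is then on for a time $\eta/\Lambda$, and each of these pulses is followed by a pause $T_0$.

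While a shared pool is on, its greedy strand has $x_1\le1$, and $b-x_1$ grows by at most $\eta$. The greedy gene in pool $q$ never holds more than $m$ ribosomes. Outside its own on-time and the following pause, each greedy strand has load below $\eta/M$. The greedy genes therefore hold at most $m(1+2\eta)$ ribosomes at all times.

The other genes and the pool maxima contribute at most $M+\sum_in_i$. For large $m$, Lemma 4 applies with $N=m(1+3\eta)$, whatever $H$ and the remaining rates are.

*Rates.* The output of a greedy strand depends on $\lambda_0$ and $v$ only through their product, and increases strictly with it. Choose $0<\varepsilon\le1/(2k)$ so small that each of our greedy strands is jammed whenever its steady output is at least a fraction $1-k\varepsilon$ of capacity.

If $\chi=1$, choose the initiation rate in pool $q$ so that $Y(G(1))>(1-\varepsilon)Y(\infty)$. By Lemma 3(c) with $\tilde u=G(1)$, the mean output also exceeds this bound for large $H$. Fix such an $H$. All pool levels are now fixed.

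The input of a shared pool has a positive mean $\bar u$. Give its product the rates $c(A,1,\dots,1)$, with $A$ so large that $Y(\bar u)>(1-\varepsilon)Y(\infty)$. By Lemma 3(c) with $\tilde u=u$, its mean output exceeds the same fraction of capacity when $c$ is small. Let $v_p>0$ be the constant input at which this product runs at half capacity. Give the greedy gene of the pool the initiation rate $\Lambda/v_p$.

*Comparison.* Lemma 4 gives $D(N)>k(1-\varepsilon)$. A constant allocation with objective at least $k(1-\varepsilon)$ must run every product at a fraction at least $1-k\varepsilon\ge1/2$ of capacity. It therefore jams every greedy gene. By (6), it costs at least $(1-2/\Lambda)Lm-O(1)$, which exceeds $\gamma N$ for large $m$. Hence $S(\gamma N)<k(1-\varepsilon)<D(N)$. ∎

## Appendix D: Proof of Theorem 2

**Part (1).** Consider any assignment, schedule and solution. Let $\bar y_i$ be the mean outputs, and put $\bar z=\max_p\langle z_p\rangle$. Lemma 1 and concavity give $\bar y_i\le Y_i(G(\bar z))$, so we may assume $\bar z>0$.

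Put $a_i=Y_i(G(\bar z/2))$. Since $Y_i\circ G$ is concave and vanishes at zero, $a_i\ge\bar y_i/2\ge\bar y_i/n$. Conservation and (7) give $\sum_im_i\tau_i\bar y_i\le N-\bar z$. Thus $\theta_i=\bar y_i/(na_i)$ is feasible for the fractional knapsack problem [18]
$$
\max_{\theta\in[0,1]^s}\ \sum_i\theta_iw_im_ia_i
\qquad\text{subject to}\qquad
\sum_i\theta_i\,n\tau_im_ia_i\le N-\bar z,
$$
and it has value $\frac1n\sum_iw_im_i\bar y_i$.

Choose an optimal vertex $\theta$, which has at most one fractional coordinate. Put the genes with $\theta_i=1$ in a pool at level $\bar z/2$, and those with $\theta_i=0$ in a pool at level zero. Put the fractional gene in a third pool, at the level in $[0,\bar z/2]$ that gives it output $\theta_ia_i$.

The pools hold at most $\bar z$ ribosomes. By (7), the strands hold at most $N-\bar z$. Hence $S_3(N)\ge\frac1n\sum_iw_im_i\bar y_i$.

**Parts (2) and (3).** Fix $r\in(0,1)$ and set $P=r-\ln r>1$. Let $\beta$ solve
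$$
\dot\beta=-\min(\beta,1),\qquad\beta(0)=1+r.\tag{10}
$$
Then $\beta(P)=r$ and $\int_0^P\beta=1+r^2/2$.

Drive a greedy strand of length $n$ by the $P$-periodic input that equals $G(1)$ on $[0,\delta)$ and zero on $[\delta,P)$, where $\delta=\Lambda^{-2}$.

*Claim.* As $\Lambda\to\infty$, uniformly over $\lambda_0\ge\Lambda^3/G(1)$, the periodic solution satisfies $b\le\beta+o(1)$ on $[0,P)$ and produces at least $1-o(1)$ protein per period.

To prove this, take any sequence of admissible parameters with $\Lambda\to\infty$. During the pulse,
$$
\tfrac{d}{dt}(1-x_1)\le-\Lambda^3(1-x_1)+\Lambda,
$$
and every other coordinate changes by at most $\Lambda\delta$. So
$$
b(\delta)=b(0)+1-x_1(0)+o(1),\qquad \max_{[0,\delta]}b\le b(0)+1+o(1).\tag{11}
$$

Let $Q(x)=\sum_{j=1}^{n-1}x_j(1-x_{j+1})$. On $[\delta,P]$, the derivative of $\sum_{j=1}^{n-1}(n-j)x_j$ is $-\Lambda Q$. Therefore $\int_\delta^PQ\le n^2/\Lambda$.

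The zeros of $Q$ in the cube are the packed states $(0,\dots,0,*,1,\dots,1)$. At such states $x_n=\min(b,1)$, and $x_1\le(b-1)_+$ because $n\ge2$. By compactness, for each $\eta>0$ there is $C_\eta$ such that, on the whole cube,
$$
|x_n-\min(b,1)|+\big(x_1-(b-1)_+\big)_+\le\eta+C_\eta Q(x).
$$
The left side thus has integral $o(1)$ over $[\delta,P]$. Since $\dot b=-x_n$ there, Gronwall's inequality shows that $b$ follows the differential equation in (10) up to a uniform error $o(1)$. On the same interval $x_1$ is nonincreasing and $b$ is 1-Lipschitz. Averaging over a short interval ending at $P$ therefore gives
$$
x_1(P)\le(b(P)-1)_++o(1).\tag{12}
$$

Pass to a subsequence on which $b(0)=b(P)\to b_-$ and $b(\delta)\to b_+$. The flow of (10) takes $b_+$ to $b_-$ in time $P$, and $b_+\le b_-+1$ by (11). If $b_-\ge1$, the flow would give $b_+=b_-+P$, contradicting $P>1$. So $b_-<1$, and (11) and (12) give $b_+=b_-+1$.

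The travel time from $b_-+1$ to $b_-$ is $b_--\ln b_-$. This function is strictly decreasing on $(0,1)$, so $b_-=r$. The load bound follows. The output per period is at least $b(\delta)-b(P)\to1$, which proves the claim.

Now fix $J$, $M$ and a small $\eta>0$. Take $\Lambda$ so large that $2/\Lambda$ and both errors in the claim are below $\eta$. For a multiple $s$ of $J$, take $s$ greedy genes with
$$
\lambda_0^i=2^i\Lambda^3/G(1).
$$
Divide them equally among $J$ pools, and pulse these pools to level $1$ with phases spaced by $P/J$. Since $\beta$ is decreasing, the total load is at most $s(\beta_J+\eta)$, where
$$
\beta_J=\frac1J\sum_{k=0}^{J-1}\beta(kP/J).
$$
With $N=s(\beta_J+\eta)+J+1$, Lemma 4 gives $D_J(N)\ge s(1-\eta)/P$.

Consider a constant allocation to at most $M$ pools. In a pool with input $v>0$, the numbers $\alpha_i=\lambda_0^iv$ are distinct terms of a geometric progression with ratio $2$. Gene $i$ has output at most $\min(1,\alpha_i)$. The genes with $\alpha_i<1$ produce at most $2$ in total, and at most $1+\log_2\Lambda$ genes have $1\le\alpha_i<\Lambda$. All others are jammed, so (6) bounds their number over all pools. Hence
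$$
S_M(N)\le\frac{N}{n(1-\eta)}+M(3+\log_2\Lambda).
$$
It follows that
$$
\liminf_{s\to\infty}\frac{D_J(N)}{S_M(N)}\ge\frac{(1-\eta)^2\,n}{P(\beta_J+\eta)}.
$$

As $J\to\infty$, $P\beta_J\to1+r^2/2$. Choosing $r$ small, then $J$ large, then $\eta$ small proves part (2). For $J=1$ and $r=1/2$, we have $P\beta_1=\frac32(\frac12+\ln2)<1.8$. Since $1/1.8>0.55$, this proves part (3). ∎

## Appendix E: Proof of Theorem 3

Here $C$ denotes constants depending only on the base rates and set points.

**Upper bound.** If $R=0$, a constant allocation gives $E=0$. If $R\ge1$, use $E\le\sum_in_i$. For $0<R<1$, apply steps 2–5 of Algorithm 1, which make sense for any assignment and speeds.

Consider a gene with set point $a_l$ and speed $c$, and put
$$
\tilde u=a_r+\sum_{l\le k<r}(a_k-a_{k+1})\pi_k.
$$
For $k\ge l$ we have $c\le\hat c_k$ and $|\int_0^t(\pi_k-1)|\le P_k$. Thus
$$
c\,\Big|\int_0^t(\tilde u-a_l)\Big|\le2a_1\sqrt R.
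$$
For $k<l$, the definition of $R$ gives $\hat c_k\le Rc$, so $1/(cP_k)\le\sqrt R$. The pool level differs from $\tilde u$ only during the pulses of these $\pi_k$. In the notation of Lemma 3(c), this gives $\theta\le s\sqrt R$ and $\nu/c\le s\sqrt R$. The gene's mean error is therefore at most $C\sqrt R$.

All periods are powers of two, so the levels have a common period. Lemma 4 applies with any $N>\sum_im_in_i+M\max_iv_i/\sqrt R$.

**Lower bound.** Let genes $i$ and $j$ share the input $u$, with $v_j>v_i$. Suppose both have mean error at most $\varepsilon>0$. Write $\xi=x_1^i$ and $\omega=x_1^j$, with targets $\xi_*$ and $\omega_*$. For each gene define, where $x_1<1$,
$$
U(x)=\frac{\lambda_1x_1(1-x_2)}{\lambda_0(1-x_1)}.
$$
Then $\dot x_1=c\lambda_0(1-x_1)(u-U(x))$ and $U(e(v))=v$.

If $g$ is continuous and vanishes near $1$, averaging the derivative of $\int_0^{\xi}g(a)/(1-a)\,da$ gives
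$$
\langle u\,g(\xi)\rangle=\langle U_i\,g(\xi)\rangle.\tag{13}
$$
Fix a smooth $\varphi:[0,1]\to[0,1]$ that equals $1$ near $\xi_*$ and $0$ near $1$. The functions $U_i\varphi$, $U_i|\varphi'|$ and $|\varphi'|$ are Lipschitz on the cube, with values $v_i$, $0$ and $0$ at the target. Apply (13) to $\varphi$ and $|\varphi'|$, and use $|\dot\xi|\le Cc_i(1+u)$. This gives
$$
\langle u\varphi(\xi)\rangle\le v_i+C\varepsilon,\qquad
\big\langle|\tfrac{d}{dt}\varphi(\xi)|\big\rangle\le Cc_i\varepsilon.\tag{14}
$$

For $0<h\le(1-\omega_*)/2$, define
$$
\psi(\omega)=\Big(1-\frac{|\omega-\omega_*|}{h}\Big)_+,\qquad
\Psi(\omega)=\int_{\omega_*}^{\omega}\frac{\psi(a)\,da}{\lambda_0^j(1-a)}.
$$
Then $|\Psi|\le Ch$, and
$$
\tfrac{d}{dt}\big[\Psi(\omega)\varphi(\xi)\big]=c_j\psi\varphi\,(u-U_j)+\Psi\,\tfrac{d}{dt}\varphi(\xi).
$$
Averaging, and using $0\le\psi\le1$, $u\ge0$ and (14), we obtain
$$
\langle\psi\varphi U_j\rangle\le v_i+C\varepsilon+Ch\varepsilon\,c_i/c_j.
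$$
On the support of $\psi$ we have $|U_j-v_j|\le C\|x^j-e^j(v_j)\|_1$. Also $\langle\psi\varphi\rangle\ge1-\varepsilon/h-C\varepsilon$. Therefore
$$
v_j-v_i\le\frac{v_j\varepsilon}{h}+C\varepsilon+Ch\varepsilon\,\frac{c_i}{c_j}.
$$

Take $h=2v_j\varepsilon/(v_j-v_i)$. If $\varepsilon$ is below a constant $\varepsilon_0$, this $h$ is admissible, and the first two terms total at most $\frac34(v_j-v_i)$. It follows that $\varepsilon^2\ge C^{-1}c_j/c_i$. In all cases,
$$
\varepsilon\ge C^{-1}\min\big(1,\sqrt{c_j/c_i}\big).
$$
Maximizing over pairs completes part (1).

**Part (2).** Let $\rho>1$. If a pool contains genes $i<j$ with $v_i<v_j$, then $R\ge\rho$ and $E$ stays bounded away from zero. Otherwise $R\le1/\rho$ and $E\to0$. The members of a strictly increasing subsequence must therefore lie in different pools, so at least $\ell$ pools are needed.

Step 1 of Algorithm 1 is the classical labeling from the proof of the Erdős–Szekeres theorem [19]. It uses $\ell$ pools, and $i<j$ with $v_i<v_j$ implies $p(j)>p(i)$. So $\ell$ pools suffice. ∎
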